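# The Price of Combining Arbitrary Estimators of a Normal Mean, with an Application to Block Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oracle inequalities for data-driven thresholding are usually proved for one rule at a time. We determine what can be achieved for all rules at once. Suppose that $N\ge2$ arbitrary estimators of a $d$-dimensional normal mean are computed from the same observation, the noise is white with known level $\sigma$, and the loss is squared error. In the worst case over the estimators and the mean, the smallest attainable excess risk over the best of the $N$ estimators is
$$\sigma^2d\left\{2\Phi\left(\frac{\log N}{\sqrt{2d}}\right)-1\right\}+O(\sigma^2\sqrt d),$$
uniformly in $d$ and $N$. Its order is $\sigma^2\min(d,\sqrt d\log N)$, whereas order $\sigma^2\log N$ suffices for projection estimators. The upper bound is attained by a data-dependent convex combination, whose weights solve a convex program for which we have no efficient algorithm. As an application, one estimator mimics the best of the SCAD, James–Stein and hard block thresholding rules, over all block sizes and all thresholds up to $d^2$, with remainder $O(d^{-1/2}\log d)$ per coefficient.

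*Keywords and Phrases:* Aggregation; Besov body; Block thresholding; Minimax regret; Oracle inequality; Wavelet regression.

## 1 Introduction

A wavelet transform turns nonparametric regression into a sequence of normal mean problems, one for each resolution level. At each level the statistician must choose a shrinkage rule, a threshold and, for block methods (Hall et al., 1999; Cai, 1999), a block size. The best choice depends on the unknown function. An oracle inequality states how much is lost by making the choice from the data.

The usual device is Stein's (1981) unbiased risk estimate, SURE. Donoho and Johnstone (1995) use it to tune soft thresholding, and Cai and Zhou (2009) to tune a James–Stein block rule. Park (2010) does the same for a block rule derived from the SCAD penalty. For a level with $d$ coefficients, the last two papers obtain a remainder of roughly $d^{-1/4}$ per coefficient. Each rule needs its own analysis. Moreover, in Park's simulations the winner is sometimes the SCAD rule, sometimes the James–Stein rule, and sometimes the hard block rule of Cai (2002), to which Stein's formula does not apply. One would like to do as well as the best member of any list of rules. We ask how closely this can be achieved.

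This is the problem of aggregation (Nemirovski, 2000; Tsybakov, 2003). With unit noise, the excess risk for $N$ fixed vectors is at most of order $\log N$. The same holds for projections (Leung and Barron, 2006) and for affine estimators under boundedness conditions (Dalalyan and Salmon, 2012; Bellec, 2018). Less is known about nonlinear estimators:

- Sample splitting applies to all of them, but compares with their risks at a higher noise level.
- Baraud et al. (2014) avoid splitting. Their bound has a leading constant above one and involves approximating each estimator by prescribed linear spaces.
- Bellec and Zhang (2021) analyze selection by SURE under a Lipschitz condition.

To our knowledge, the optimal remainder for unrestricted estimators has not been determined, even for $N=2$.

We find this remainder, for squared error loss and known noise level, up to an error $O(\sqrt d)$. Its order is $\min(d,\sqrt d\log N)$ for all $d$ and $N\ge2$. It is asymptotic to $\sqrt{d/\pi}\,\log N$ when $1\ll\log N\ll\sqrt d$. Hence a vanishing remainder per coefficient can be guaranteed for every list if and only if $\log N=o(\sqrt d)$. A larger leading constant does not restore the classical remainder $\log N$. We also show that selecting one estimator, instead of combining them, has optimal relative error $d^{-1/4}$ for fixed $N$. Our optimal procedures are obtained by a minimax argument. A simple explicit procedure is given with a weaker guarantee.

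Section 2 sets up the problem. The estimator and the main theorems are in Section 3. Section 4 treats block thresholding over Besov bodies, and Section 5 contains the proofs.

## 2 Background

Let $Y_i=f(i/n)+\sigma\epsilon_i$ for $i=1,\dots,n=2^J$, with independent standard normal errors and known $\sigma$. After an orthonormal discrete wavelet transform of $n^{-1/2}(Y_i)$, the detail coefficients satisfy
$$y_{j,k}=\theta_{j,k}+n^{-1/2}\sigma z_{j,k},\qquad 1\le j_0\le j<J,\quad 1\le k\le 2^j. \tag{1}$$
We place smoothness conditions directly on the array $\theta$, and do not study the error caused by sampling $f$. The Besov body $B^s_{p,q}(M)$ consists of the arrays for which the sequence $2^{j(s+1/2-1/p)}\|\theta_j\|_p$ has $\ell_q$ norm at most $M$. Its minimax rate in the white noise model is $n^{-2s/(1+2s)}$ (Donoho and Johnstone, 1998).

After rescaling, one level of (1) becomes
$$x=\theta+z,\qquad z\sim N(0,I_d),\quad\theta\in\mathbb R^d. \tag{2}$$
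An estimator is any Borel map $\delta:\mathbb R^d\to\mathbb R^d$. Its risk is $r(\delta,\theta)=E\|\delta(x)-\theta\|^2\in[0,\infty]$. At noise level $\sigma$, all risks below are multiplied by $\sigma^2$.

A block rule cuts $x$ into consecutive blocks $x_b$ of length $L$, the last possibly shorter. It returns $\eta(\|x_b\|^2/\lambda)\,x_b$ on each block, and returns $x$ when $\lambda=0$. The three rules compared by Park (2010) have
$$\eta^{JS}(u)=(1-1/u)_+,\qquad \eta^{H}(u)=I(u>1),\qquad
\eta^{SCAD}(u)=\begin{cases}(1-1/u)_+,&u\le2,\\[2pt] \dfrac{a-1-a/u}{a-2},&2<u\le a,\\[4pt] 1,&u>a,\end{cases} \tag{3}$$
where $a=3.7$.

For a leading constant $A\ge1$, define the price of combining $N\ge 2$ estimators by
$$\mathcal R_A(d,N)=\sup_{\delta_1,\dots,\delta_N}\ \inf_{\hat\theta}\ \sup_{\theta\in\mathbb R^d}\Big\{r(\hat\theta,\theta)-A\min_k r(\delta_k,\theta)\Big\}. \tag{4}$$
Here and below, terms in which the subtracted risk is infinite are omitted. The choice $\hat\theta=x$ gives $\mathcal R_A\le d$.

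For comparison we recall the classical bound (Leung and Barron, 2006; Dalalyan and Tsybakov, 2008). If $x\sim N(\theta,\tau^2I_d)$, the vectors $u_1,\dots,u_N$ are fixed, and the weights $w_k\propto\exp\{-\|x-u_k\|^2/(4\tau^2)\}$ sum to one, then
$$E\Big\|\sum_kw_ku_k-\theta\Big\|^2\le\min_k\|u_k-\theta\|^2+4\tau^2\log N. \tag{5}$$

We write $\Phi$ for the standard normal distribution function and $V$ for a $\chi^2_{d+2}$ variable, and put
$$Q_d(N)=\max_t P(t\le V\le t+2\log N).$$
The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise.

## 3 Proposed estimator and its properties

Section 3.1 defines the estimator and bounds its risk. Section 3.2 gives the matching lower bounds.

### 3.1 The combined estimator

Let $\mathcal W$ be the set of Borel maps $w$ from $\mathbb R^d$ to the probability vectors in $\mathbb R^N$. Given candidates $\delta_1,\dots,\delta_N$, put
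$$\delta_w(x)=\sum_kw_k(x)\delta_k(x).$$
For allowances $b_1,\dots,b_N\ge0$, the *combined estimator* is $\hat\theta^*=\delta_{w^*}$, where
$$w^*\in\arg\min_{w\in\mathcal W}\ \sup_{\theta,k}\big\{r(\delta_w,\theta)-r(\delta_k,\theta)-b_k\big\}. \tag{6}$$
The program is convex and depends only on the candidates and the allowances. Its minimum is attained, as the proof of Lemma 1 shows.

**Theorem 1.** *Let $\delta_1,\dots,\delta_N$, $N\ge2$, be arbitrary estimators in model (2). Then*
$$r(\hat\theta^*,\theta)\le\min_k\{r(\delta_k,\theta)+b_k\}\qquad\text{for all }\theta\in\mathbb R^d,$$
*for each of the following choices of allowances:*

*(i) $b_k=\sqrt{d/\pi}\,\ell_k+2\sqrt d$, where $\sum_ke^{-\ell_k}\le1$;*

*(ii) $b_k=d\,Q_d(N)+3\sqrt d$;*

*(iii) $b_1=3/d$, and $b_k=3/d+26\sqrt d\log(Nd)$ for $k\ge2$.*

The candidates need not be continuous, and they may themselves be tuned from $x$. For instance, they may be minimax estimators over any $N$ parameter sets. Part (iii) protects one candidate almost completely. With $\delta_1=0$ it serves the purpose of the hybrid scheme in SURE procedures.

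We know no efficient algorithm for (6). If a leading constant $1+\epsilon$ is acceptable, one evaluation of each candidate is enough. Put $t_d=12\sqrt d\log(4d)$ and $\alpha^2=\epsilon/t_d$, and proceed as follows.

1. Draw an independent $\zeta\sim N(0,I_d)$, and set $x'=x+\alpha\zeta$ and $x''=x-\zeta/\alpha$.
2. Let $u_k$ be the projection of $\delta_k(x')$ on the ball with center $x'$ and squared radius $2(d+t_d)$.
3. Let $\tilde\theta$ be the combination in (5), computed from $x''$ with $\tau^2=1+\alpha^{-2}$.

**Proposition 1.** *For $0<\epsilon\le1$ and all $\theta$,*
$$E\|\tilde\theta-\theta\|^2\le(1+\epsilon)\min_kr(\delta_k,\theta)+4(1+t_d/\epsilon)\log N+2 .$$

Step 1 is the sample cloning of Nemirovski (2000). We use it with so little added noise that $x'$ and $x$ are hard to distinguish. The same scale $d^{-1/2}$ appears in the sample amplification of Axelrod et al. (2020).

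### 3.2 Optimality

The next theorem is our main result.

**Theorem 2.** *For all $d\ge1$ and $N\ge2$,*

*(i)*
$$\left|\mathcal R_1(d,N)-d\left\{2\Phi\left(\frac{\log N}{\sqrt{2d}}\right)-1\right\}\right|\le C\sqrt d;$$

*(ii)*
$$c\min(d,\sqrt d\log N)\le\mathcal R_1(d,N)\le C\min(d,\sqrt d\log N).$$

Part (i) gives the exact first-order asymptotics whenever $d$ and $N$ both tend to infinity. For fixed $N$ we obtain the order $\sqrt d$ but not the constant. When $\log N\gg\sqrt d$, the price is asymptotic to $d$, which is what one pays by ignoring the candidates.

The candidates used in the lower bound are posterior means under finitely supported priors. They are smooth and Stein's formula applies to them, so the difficulty is not a lack of unbiased risk estimates. The priors sit on Poisson point clouds near the density at which the true point ceases to be identifiable. This transition, and its width $\sqrt d$ on the logarithmic scale, are known in coding theory (Poltyrev, 1994; Ingber et al., 2013; Anantharam and Baccelli, 2015).

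We next consider larger leading constants and selection. A *selector* returns $\delta_k(x)$ with probability $w_k(x)$, for some $w\in\mathcal W$. Let $\epsilon^*(d,N)$ be the infimum of the $\epsilon>0$ such that every list of $N$ candidates has a selector with risk at most
$$(1+\epsilon)\min_kr(\delta_k,\theta)+\epsilon d\qquad\text{for all }\theta. \tag{7}$$

**Theorem 3.** *Let $d\ge1$, $N\ge2$ and $A\ge1$.*

*(i) $\mathcal R_A(d,N)\ge c_A\min(d,\log^2N)$, where $c_A>0$ depends only on $A$.*

*(ii) $\mathcal R_A(d,2)\ge\sqrt{2\log(24d)}/(288A)$.*

*(iii) If $\log N\le\sqrt d$, then $c\,d^{-1/4}\le\epsilon^*(d,N)\le C\,d^{-1/4}\sqrt{\log N}$.*

By (ii), no oracle inequality with a dimension-free remainder holds for all pairs of estimators, whatever the leading constant. We do not determine the order of $\mathcal R_A$ for $A>1$ when $\log N=o(\sqrt d)$. Part (iii) is the counterpart of the known suboptimality of selection among fixed candidates (Juditsky et al., 2008).

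## 4 Application to block thresholding

For $d\ge2$, let $R(\theta)$ be the infimum of the risk in model (2) over the three rules in (3), all block sizes $1\le L\le d$, and all thresholds $0\le\lambda\le d^2$. This range contains the search ranges of Cai and Zhou (2009) and Park (2010).

In model (1), let $R_n(\theta)$ be the risk of the oracle that makes this choice separately at every level. Both the oracle and our estimator keep the empirical scaling coefficients and estimate the levels $j\ge J$ by zero.

**Theorem 4.** *(i) There is a combined estimator such that, for all $\theta\in\mathbb R^d$,*
$$r(\hat\theta^*,\theta)\le\min\big\{\|\theta\|^2,\ R(\theta)+C\sqrt d\log d\big\}+3/d .$$

*(ii) Apply it at every level of (1). Let $0<p,q\le\infty$ and $s'=s-(1/p-1/2)_+>0$. Then*
$$\sup_{\theta\in B^s_{p,q}(M)}\big\{E\|\hat\theta^*-\theta\|^2-R_n(\theta)\big\}\le C'\left(\frac{\log n}{n}\right)^{4s'/(1+4s')},$$
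*where $C'$ depends only on $s'$, $M$ and $\sigma$. The right side is $o(n^{-2s/(1+2s)})$ if $s>2(1/p-1/2)_+$.*

The remainder per coefficient is $d^{-1/2}\log d$. Cai and Zhou (2009) have $d^{-1/4}(\log d)^{5/2}$, and Park (2010) has a power arbitrarily close to $d^{-1/4}$, each for a single rule. Their Besov results require $s>4(1/p-1/2)_++1/2$. Their estimators, unlike ours, are easy to compute. The lower bounds of Section 3.2 concern the worst list of candidates, and we do not claim that they hold for the particular rules in (3).

## 5 Proofs

Let $\varphi$ be the $N(0,I_d)$ density, $\Delta$ the Laplacian, and $W=\|z\|^2-d$. Then $EW^2=2d$. Since $\Delta\varphi(z)=W\varphi(z)$, integration by parts gives
$$E\,\Delta h(\theta+z)=E[h(\theta+z)W] \tag{8}$$
for smooth $h$ that grows at most exponentially together with its first two derivatives.

Let $g$ and $G$ be the density and distribution function of $V$, and let $g_0$ be the $\chi^2_d$ density. The function $g$ vanishes at $0$ and is unimodal with mode $d$. Direct calculation and Stirling's inequality give
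$$vg_0(v)=d\,g(v),\qquad (v-d)g_0(v)=-2d\,g'(v),\qquad EW_+=2d\,g(d)\le\sqrt{d/\pi}. \tag{9}$$
The maximum defining $Q_d(N)$ is attained on an interval $[t_1,t_2]$ with $t_1<d<t_2$ and $g(t_1)=g(t_2)$.

For $0\le u<1/2$ we have $Ee^{uW}\le\exp\{du^2/(1-2u)\}$. Taking $u=1/(4\sqrt d)$ and using $v_+^2\le2e^v$, we obtain
$$P(W>t_d)\le1/(56d^3),\qquad E(W-t_d)_+^2\le d^{-2}. \tag{10}$$

Theorem 1 rests on two lemmas and a proposition. The first lemma is a version of the minimax theorem of Wald (1950).

**Lemma 1.** *Let $T(w,\theta)$ be either the risk of $\delta_w$ or the risk of the selector defined by $w$, and let $B(\theta,k)\in[0,\infty]$. Suppose that for every finitely supported random pair $(\theta,K)$ there is a $w\in\mathcal W$ with $E\,T(w,\theta)\le E\,B(\theta,K)$. Then some $w\in\mathcal W$ satisfies $T(w,\theta)\le B(\theta,k)$ for all $\theta$ and $k$.*

*Proof.* The set $\mathcal W$ is closed, bounded and convex in $L_2(\varphi)^N$, so it is weakly compact. Each $T(\cdot,\theta)$ is convex. It is lower semicontinuous in norm by Fatou's lemma, because all the laws $N(\theta,I_d)$ have the same null sets. Hence it is weakly lower semicontinuous. This shows that (6) has a solution.

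By compactness, it suffices to take $\gamma>0$ and finitely many pairs $(\theta_i,k_i)$, $i\le m$, with $B_i=B(\theta_i,k_i)<\infty$, and to find $w$ with $T(w,\theta_i)\le B_i+\gamma$ for all $i$. Consider the convex set
$$\mathcal C=\{v\in\mathbb R^m:\ \text{for some }w,\ \ v_i\ge T(w,\theta_i)-B_i\text{ for all }i\}.$$
By assumption, $\inf_{v\in\mathcal C}\langle\nu,v\rangle\le0$ for every strictly positive probability vector $\nu$. The coordinates on $\mathcal C$ are bounded below. Mixing $\nu$ with a vanishing multiple of the uniform vector therefore extends this inequality to every probability vector.

If $\mathcal C$ did not meet $\{v:\max_iv_i<\gamma\}$, separation would give a probability vector $\nu$ with $\langle\nu,v\rangle\ge\gamma$ on $\mathcal C$. This is a contradiction. $\square$

Now fix a finitely supported pair $(\theta,K)$, independent of $z$, and let $x=\theta+z$. Labels of probability zero are discarded and given weight zero. Put
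$$m_k(y)=E[I(K=k)\varphi(y-\theta)],\qquad m=\sum_km_k,\qquad P_k=m_k/m,\qquad h_k=-\log P_k\ge0 .$$
The posterior means with and without the label are
$$\mu_k(x)=x+\nabla\log m_k(x),\qquad \mu(x)=x+\nabla\log m(x)=\sum_kP_k(x)\mu_k(x).$$
Functions are evaluated at $x$ unless indicated otherwise. Revealing the label reduces the Bayes risk by
$$D=E\|\mu-\theta\|^2-E\|\mu_K-\theta\|^2=E\|\mu_K-\mu\|^2 .$$
Differentiation gives
$$\nabla h_k=\mu-\mu_k,\qquad \nabla^2h_k=\operatorname{Cov}(\theta\mid x)-\operatorname{Cov}(\theta\mid x,K=k), \tag{11}$$
and both are bounded.

Posterior weights of this kind go back to George (1986). Part (ii) below is a form of de Bruijn's identity, or of the relation between information and mean squared error in Guo et al. (2005).

**Lemma 2.** *(i) $E\|\sum_kP_k\delta_k-\theta\|^2\le E\|\delta_K-\theta\|^2+D$.*

*(ii) $D=E\,\Delta h_K=E[h_KW]$.*

*Proof.* (i) By orthogonality and convexity, the left side equals
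$$E\|\mu-\theta\|^2+E\Big\|\sum_kP_k(\delta_k-\mu_k)\Big\|^2\le E\|\mu-\theta\|^2+E\|\delta_K-\mu_K\|^2 .$$
It remains to use $E\|\delta_K-\theta\|^2=E\|\mu_K-\theta\|^2+E\|\delta_K-\mu_K\|^2$.

(ii) Applying $\Delta$ to $\sum_ke^{-h_k}=1$ gives
$$\sum_kP_k\Delta h_k=\sum_kP_k\|\nabla h_k\|^2 .$$
By (11), the right side has expectation $D$. The second equality is (8), applied conditionally on $(\theta,K)$. $\square$

**Proposition 2.** *For each choice of allowances in Theorem 1, $D\le E\,b_K$.*

*Proof.* For real numbers $\ell_k$, put $\xi=(h_K-\ell_K)_+$ and $\beta=\sum_ke^{-\ell_k}$. For $u\ge0$,
$$P(\xi>u)=E\sum_kP_k\,I(P_k<e^{-\ell_k-u})\le\beta e^{-u}.$$
Thus $E\xi^2\le2\beta$, and the Cauchy–Schwarz inequality gives
$$E[\xi W_+]\le2\sqrt{\beta d}. \tag{12}$$

(i) We have $h_KW\le(\ell_K+\xi)W_+$, and $K$ is independent of $W$. The claim follows from Lemma 2(ii), (9) and (12).

(ii) Let $\ell_k=\ell=\log N$ and $\gamma=g(t_1)=g(t_2)$. Let $\omega$ be uniform on the unit sphere and $U$ uniform on the unit ball, independent of all other variables. The first $d$ coordinates of a uniform point on the unit sphere of $\mathbb R^{d+2}$ are uniform on the ball. We may therefore take $z=\sqrt V\,U$.

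Define $\bar h(v)=E\,h_K(\theta+\sqrt v\,\omega)$. By the divergence theorem,
$$2d\,\bar h'(v)=E\,\Delta h_K(\theta+\sqrt v\,U).$$
Lemma 2(ii) now gives
$$D=2d\int\bar h'\,g=2d\int\bar h'\,(g-\gamma)_++2d\int\bar h'\min(g,\gamma)=(I)+(II).$$

For $(I)$, note from (11) that
$$\Delta h_K\le\operatorname{tr}\operatorname{Cov}(\theta\mid x)\le E(\|x-\theta\|^2\mid x)=d+E(W\mid x).$$
Since $0\le(1-\gamma/g(V))_+\le1$, it follows that
$$(I)=E\big[\Delta h_K\,(1-\gamma/g(V))_+\big]\le d\int(g-\gamma)_++EW_+\le d\{Q_d(N)-2\gamma\ell\}+\sqrt{d/\pi}.$$

For $(II)$, integrate by parts. The boundary terms vanish because $g(0)=0$ and $\bar h(v)=O(1+\sqrt v)$. By (9),
$$(II)=\int_{v\notin[t_1,t_2]}\bar h(v)(v-d)g_0(v)\,dv .$$
The integrand is nonpositive for $v<t_1$. Hence, by (9) and (12),
$$(II)\le E\big[(\ell+\xi)W\,I(\|z\|^2>t_2)\big]\le2d\gamma\ell+2\sqrt d .$$
Adding the two bounds gives $D\le dQ_d(N)+3\sqrt d$.

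(iii) Take $\ell_k=\log(Nd^3)$, so that $\beta=d^{-3}$. By (9) and (12),
$$E[h_KW\,I(K\ne1)]\le\sqrt{d/\pi}\,\log(Nd^3)\,P(K\ne1)+2/d .$$
For the first label we have
$$E[h_1I(K=1)]=E[-P_1\log P_1]\le E(1-P_1)=P(K\ne1),\qquad E[h_1^2I(K=1)]=E[P_1\log^2P_1]\le1 .$$
Writing $W\le t_d+(W-t_d)_+$ and using (10), we get
$$E[h_1W\,I(K=1)]\le t_d\,P(K\ne1)+1/d .$$
Finally, $\sqrt{d/\pi}\log(Nd^3)+t_d\le26\sqrt d\log(Nd)$ for $N\ge2$. $\square$

**Proof of Theorem 1.** By Lemma 2(i) and Proposition 2, the weights $w_k=P_k$ satisfy the hypothesis of Lemma 1 with $B(\theta,k)=r(\delta_k,\theta)+b_k$. Hence the minimum in (6) is at most zero. $\square$

**Proof of Proposition 1.** The vectors $x'$ and $x''$ are independent, with mean $\theta$ and covariances $(1+\alpha^2)I_d$ and $(1+\alpha^{-2})I_d$. By (5), applied conditionally on $x'$, it suffices to show that
$$E\|u_k-\theta\|^2\le(1+\epsilon)r(\delta_k,\theta)+2 .$$
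Write $x'=\theta+\sqrt{1+\alpha^2}\,z'$ and $W'=\|z'\|^2-d$.

On $\{W'\le t_d\}$ the ball contains $\theta$, so the projection does not increase the loss. On the same event, the ratio of the density of $x'$ to that of $x$, evaluated at $x'$, is
$$(1+\alpha^2)^{-d/2}e^{\alpha^2(d+W')/2}\le e^{\alpha^2t_d/2+d\alpha^4/4}\le e^{0.51\epsilon}\le1+\epsilon .$$
This event therefore contributes at most $(1+\epsilon)r(\delta_k,\theta)$.

On $\{W'>t_d\}$ the loss is at most $8\|z'\|^2$. By (10) and $E\|z'\|^4\le3d^2$, this event contributes at most $8\sqrt{3/(56d)}\le2$. $\square$

For the lower bounds we need two more lemmas. For real $t$, let $\Xi$ be a Poisson process on $\mathbb R^d$ with intensity $\rho=(2\pi)^{-d/2}e^{-t/2}$, independent of $V$. Put $H=\sum_{u\in\Xi}\varphi(u)$, so that $EH=\rho$, and define
$$F(t)=d\;E\,\frac1{1+(H/\rho)\,e^{(V-t)/2}} .$$

**Lemma 3.** *For every real $t$,*
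$$\mathcal R_A(d,N)\ge d-F(t-2\log N)-A\{d-F(t)\}.$$

*Proof.* For a finite set $\Pi\subset\mathbb R^d$, put
$$m_\Pi(y)=\sum_{u\in\Pi}\varphi(y-u),\qquad \mu_\Pi(y)=y+\nabla\log m_\Pi(y),\qquad \mathcal I(\Pi)=\int\frac{\|\nabla m_\Pi\|^2}{m_\Pi}.$$
For the empty set, take $\mu_\Pi$ and the integrand to be zero. The map $\mu_\Pi$ is the posterior mean under the uniform prior on $\Pi$. Orthogonality gives the identity of Brown (1971),
$$\min_{\hat\theta}\sum_{u\in\Pi}r(\hat\theta,u)=\sum_{u\in\Pi}r(\mu_\Pi,u)=d|\Pi|-\mathcal I(\Pi). \tag{13}$$

Let $\Omega=[-T,T]^d$. We claim that
$$\frac{E\,\mathcal I(\Xi\cap\Omega)}{\rho\operatorname{vol}(\Omega)}\to F(t)\qquad\text{as }T\to\infty. \tag{14}$$
By the Cauchy–Schwarz inequality, the integrand of $\mathcal I(\Xi\cap\Omega)$ at $y$ is at most
$$\sum_{u\in\Xi\cap\Omega}\|u-y\|^2\varphi(u-y).$$
The expectation of this bound is at most $\rho d$, and its integral over $y\notin\Omega$ is $o(\operatorname{vol}\Omega)$. Now take $y=Ty_0$ with $y_0\in(-1,1)^d$. By stationarity and dominated convergence, the expected integrand tends to
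$$E\,\frac{\|\sum_{u\in\Xi}u\,\varphi(u)\|^2}{H}.$$
Multiplying the points by independent random signs preserves the law of $\Xi$ and the value of $H$. The cross terms therefore have expectation zero. By Mecke's formula (Last and Penrose, 2017, Theorem 4.1), the diagonal terms give
$$\rho\int\|u\|^2\varphi(u)\,E\frac{\varphi(u)}{\varphi(u)+H}\,du=\rho F(t).$$
The last equality uses (9) and $\varphi(u)=\rho e^{(t-\|u\|^2)/2}$. Bounded convergence in $y_0$ proves (14).

Next let $\Pi_1,\dots,\Pi_N$ be independent copies of $\Xi\cap\Omega$. They are almost surely disjoint. Their union $\Pi$ is Poisson with intensity $N\rho$, which corresponds to the parameter $t-2\log N$.

For each realization, use the candidates $\delta_k=\mu_{\Pi_k}$ in (4), and bound the supremum over $\theta$ below by the average over $\Pi$. By (13),
$$|\Pi|\,\mathcal R_A(d,N)\ge d|\Pi|-\mathcal I(\Pi)-A\sum_k\{d|\Pi_k|-\mathcal I(\Pi_k)\}.$$
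Take expectations, divide by $N\rho\operatorname{vol}(\Omega)$, and apply (14). $\square$

**Lemma 4.** *For all $d$ and $t$, $F(t)\ge d\,G(t)-\frac12\sqrt d$. There is an absolute constant $d_0$ such that $F(t)\le d\,G(t)+\frac32\sqrt d$ whenever $d\ge d_0$ and $t\le d$.*

*Proof.* By Jensen's inequality in $H$,
$$F(t)\ge d\,E\frac1{1+e^{(V-t)/2}}\ge d\,G(t)-d\,g(d)\int_{-\infty}^t\frac{dv}{1+e^{(t-v)/2}}=d\,G(t)-2d\,g(d)\log2 .$$
The first claim follows from (9).

For the second, let $H'$ be the part of $H$ that comes from points with $\|u\|^2\ge d+2\log d$. Since $t\le d$, each of its terms is at most $\rho/d$. Hence $\operatorname{Var}H'\le(\rho/d)EH'$. By the central limit theorem, for large $d$,
$$EH'=\rho\,P(\chi_d^2\ge d+2\log d)\ge\rho/3 .$$
Chebyshev's inequality then gives $P(H<\rho/6)\le12/d$. Therefore
$$F(t)\le12+d\,G(t)+d\,g(d)\int_t^\infty\frac{dv}{1+e^{(v-t)/2}/6}\le d\,G(t)+\sqrt{d/\pi}\,\log7+12 .$$
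Since $\log7/\sqrt\pi<1.1$, the claim follows. $\square$

We record two further facts. First, $\mathcal R_A(d,N)$ is nondecreasing in $N$, by repeating candidates. It is also nondecreasing in $d$: extend the candidates by a zero coordinate, and note that an independent noise coordinate cannot reduce the risk, by Jensen's inequality. Second, the constant candidates $\pm(1,0,\dots,0)$, with the uniform prior on these two points, give
$$\mathcal R_A(d,N)\ge\Phi(-1). \tag{15}$$

**Proof of Theorem 2.** (i) Apply Lemma 3 with $t=t_2$, then Lemma 4 and Theorem 1(ii). For $d\ge d_0$ this gives
$$dQ_d(N)-2\sqrt d\le F(t_2)-F(t_1)\le\mathcal R_1(d,N)\le dQ_d(N)+3\sqrt d. \tag{16}$$
The Berry–Esseen theorem gives $G(t)=\Phi((t-d)/\sqrt{2d})+O(d^{-1/2})$, uniformly in $t$. Hence, uniformly in $N$,
$$Q_d(N)=2\Phi(\log N/\sqrt{2d})-1+O(d^{-1/2}).$$
This proves (i) for $d\ge d_0$. For $d<d_0$, both quantities being compared lie in $[0,d_0]$.

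(ii) By Stirling's formula, $2d\,g(d+u)\sim\sqrt{d/\pi}$ uniformly for bounded $u$. Since $8\log2/\sqrt\pi>3$, we have $dQ_d(2^8)\ge3\sqrt d$ for large $d$. By (16), $F$ then increases by at least $\sqrt d$ over some interval of length $16\log2$.

It follows that $F$ increases by at least $\sqrt d/8$ over some interval of length $2\log2$. Lemma 3 gives $\mathcal R_1(d,2)\ge\sqrt d/8$ for large $d$. With (15) and monotonicity in $N$,
$$\mathcal R_1(d,N)\ge c\sqrt d\qquad\text{for all }d\ge1,\ N\ge2. \tag{17}$$
The main term in (i) has order $\min(d,\sqrt d\log N)$, which is at least $\sqrt d\log2$. Combining (i) with (17) proves (ii). $\square$

**Proof of Theorem 3.** (i) Suppose first that $\log^2N\ge8Ad$ and $d\ge\max(d_0,4)$. Take $t=d+2\log N$. Since $E(V-d)^2=2d+8$,
$$1-G(t)\le d/\log^2N\le1/(8A).$$
Lemmas 3 and 4 give
$$\mathcal R_A(d,N)\ge d\{1-G(d)\}-d/8-(3+A)\sqrt d/2 .$$
Because $G(d)\to1/2$, this is at least $d/4$ for all $d\ge d_A$, where the integer $d_A$ depends only on $A$.

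In general, put $d'=\min\{d,\lfloor\log^2N/(8A)\rfloor\}$. If $d'\ge d_A$, use monotonicity in $d$. Otherwise $\min(d,\log^2N)\le8Ad_A$, and (15) suffices.

(ii) Put $\beta=1/(24A)$ and $\kappa=\sqrt{2\log(d/\beta)}$. Split the cube $\{-\kappa,\kappa\}^d$ into two classes according to the parity of the number of negative entries. Let $\delta_1$ and $\delta_2$ return a nearest point of the respective class.

Two distinct points of one class differ in $i\ge2$ places, and their distance is $2\kappa\sqrt i$. So at every vertex, the candidate for its class has risk at most
$$\sum_{i\ge2}\binom di4\kappa^2i\,\Phi(-\kappa\sqrt i)\le\frac{4\kappa}{\sqrt{2\pi}}\sum_{i\ge2}\frac{\sqrt i\,\beta^i}{i!}\le2\kappa\beta^2 .$$
Under the uniform prior on the cube, any estimator misses the sign of each coordinate with probability at least $\Phi(-\kappa)$. Its Bayes risk is thus at least $d\kappa^2\Phi(-\kappa)\ge\kappa\beta/6$. Hence
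$$\mathcal R_A(d,2)\ge\kappa\beta/6-2A\kappa\beta^2=\kappa/(288A).$$

(iii) We return to the notation of Lemma 2. For any $\epsilon>0$, the selector with $w_k=P_k$ has Bayes risk
$$E\|\mu_K-\theta\|^2+D+E\|\delta_K-\mu\|^2\le(1+\epsilon)E\|\delta_K-\theta\|^2+(2+1/\epsilon)D .$$
Here we used $\|\delta_K-\mu\|^2\le(1+\epsilon)\|\delta_K-\mu_K\|^2+(1+1/\epsilon)\|\mu_K-\mu\|^2$. By Proposition 2, $D\le b:=\sqrt{d/\pi}\log N+2\sqrt d$. Lemma 1 with $\epsilon=\sqrt{b/d}$ yields
$$\epsilon^*(d,N)\le\sqrt{b/d}+2b/d,$$
which proves the upper bound.

For the lower bound it suffices to take $N=2$. If $D$ were at most some number for all priors with two labels, Lemmas 1 and 2(i) would bound $\mathcal R_1(d,2)$ by the same number. By (17), some such prior therefore has $D\ge c\sqrt d$. For this prior put
$$v=P_1P_2,\qquad \Gamma=\mu_1-\mu_2=\nabla\log(P_1/P_2),\qquad D_2=E[v^2\|\Gamma\|^2].$$
Since $\mu_1-\mu=P_2\Gamma$ and $\mu_2-\mu=-P_1\Gamma$, we have $D=E[v\|\Gamma\|^2]$.

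Let $\chi_1=\sqrt{P_2/P_1}$ and $\chi_2=1/\chi_1$. Direct calculation gives
$$P_1\Delta\chi_1+P_2\Delta\chi_2=\tfrac12\sqrt v\,\|\Gamma\|^2,\qquad E\chi_K^2=1 .$$
By (8), $E[\sqrt v\,\|\Gamma\|^2]=2E[\chi_KW]\le2\sqrt{2d}$. Hölder's inequality then gives $D^3\le8d\,D_2$, so that $D_2\ge c\sqrt d$.

Suppose that (7) can be achieved for every pair of candidates. Take
$$\delta_1=\mu+(2/\epsilon)v\Gamma,\qquad\delta_2=\mu-(2/\epsilon)v\Gamma .$$
These are equally far from $\mu$, so every selector has Bayes risk
$$e=E\|\mu-\theta\|^2+4D_2/\epsilon^2\le d+4D_2/\epsilon^2 .$$
On the other hand,
$$E\|\delta_K-\theta\|^2=e-2E\langle\delta_K-\mu,\mu_K-\mu\rangle=e-8D_2/\epsilon .$$
Averaging (7) over the prior gives $e\le(1+\epsilon)(e-8D_2/\epsilon)+\epsilon d$. Hence
$$8D_2/\epsilon\le\epsilon e+\epsilon d\le2\epsilon d+4D_2/\epsilon .$$
Thus $\epsilon^2\ge2D_2/d\ge c\,d^{-1/2}$. $\square$

**Proof of Theorem 4.** (i) Take $\delta_1=0$. As further candidates take the three rules with every $L\le d$ and with $\sqrt\lambda$ on a grid of mesh $d^{-6}$ in $[0,d]$. Then $\log N\le C\log d$. We bound the effect of rounding $\sqrt\lambda$ to the grid.

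For the James–Stein and SCAD rules, $\eta$ is continuous and piecewise smooth, with
$$0\le\eta'(u)\le\frac a{a-2}u^{-2}I(u>1).$$
Each block of the estimate is therefore Lipschitz in $\sqrt\lambda$, with constant $2a/(a-2)<5$.

For the hard rule, a block changes only if $\|x_b\|$ lies in a given interval of length at most $d^{-6}$, and it then changes by at most $d$ in norm. The law of $\|x_b\|$ is a mixture of central $\chi$ laws, whose densities are bounded by one.

In all three cases, rounding changes the estimate by at most $Cd^{-3}$ in mean square. The choice $\lambda=0$ shows that $R(\theta)\le d$. Minkowski's inequality then gives
$$\min_kr(\delta_k,\theta)\le\big(\sqrt{R(\theta)}+Cd^{-3/2}\big)^2\le R(\theta)+C .$$
Now apply Theorem 1(iii).

(ii) On $B^s_{p,q}(M)$ we have $\|\theta_j\|_2\le M2^{-js'}$. Since $R\ge0$, part (i) bounds the excess over $R_n(\theta)$ by
$$\sum_{j=j_0}^{J-1}\min\Big\{M^22^{-2js'},\ C\sigma^2\,2^{j/2}\,\frac{\log n}{n}\Big\}+\frac{3\sigma^2}{n}.$$
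Split the sum where $2^{j(2s'+1/2)}=n/\log n$ and sum the two geometric series. This gives the stated bound. Its exponent exceeds $2s/(1+2s)$ exactly when $2s'>s$, that is, when $s>2(1/p-1/2)_+$. $\square$

## References

- ANANTHARAM, V. and BACCELLI, F. (2015). Capacity and error exponents of stationary point processes under random additive displacements. *Advances in Applied Probability*. **47**, 1–26.
- AXELROD, B., GARG, S., SHARAN, V. and VALIANT, G. (2020). Sample amplification: increasing dataset size even when learning is impossible. *International Conference on Machine Learning*. arXiv:1904.12053.
- BARAUD, Y., GIRAUD, C. and HUET, S. (2014). Estimator selection in the Gaussian setting. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*. **50**, 1092–1119.
- BELLEC, P. C. (2018). Optimal bounds for aggregation of affine estimators. *The Annals of Statistics*. **46**, 30–59.
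- BELLEC, P. C. and ZHANG, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *The Annals of Statistics*. **49**, 1864–1903.
- BROWN, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *The Annals of Mathematical Statistics*. **42**, 855–903.
- CAI, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *The Annals of Statistics*. **27**, 898–924.
- CAI, T. T. (2002). On block thresholding in wavelet regression: adaptivity, block size, and threshold level. *Statistica Sinica*. **12**, 1241–1273.
- CAI, T. T. and ZHOU, H. H. (2009). A data-driven block thresholding approach to wavelet estimation. *The Annals of Statistics*. **37**, 569–595.
- DALALYAN, A. S. and SALMON, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. *The Annals of Statistics*. **40**, 2327–2355.
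- DALALYAN, A. S. and TSYBAKOV, A. B. (2008). Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. *Machine Learning*. **72**, 39–61.
- DONOHO, D. L. and JOHNSTONE, I. M. (1995). Adapting to unknown smoothness via wavelet shrinkage. *Journal of the American Statistical Association*. **90**, 1200–1224.
- DONOHO, D. L. and JOHNSTONE, I. M. (1998). Minimax estimation via wavelet shrinkage. *The Annals of Statistics*. **26**, 879–921.
- GEORGE, E. I. (1986). Minimax multiple shrinkage estimation. *The Annals of Statistics*. **14**, 188–205.
- GUO, D., SHAMAI, S. and VERDÚ, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*. **51**, 1261–1282.
- HALL, P., KERKYACHARIAN, G. and PICARD, D. (1999). On the minimax optimality of block thresholded wavelet estimators. *Statistica Sinica*. **9**, 33–49.
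- INGBER, A., ZAMIR, R. and FEDER, M. (2013). Finite-dimensional infinite constellations. *IEEE Transactions on Information Theory*. **59**, 1630–1656.
- JUDITSKY, A., RIGOLLET, P. and TSYBAKOV, A. B. (2008). Learning by mirror averaging. *The Annals of Statistics*. **36**, 2183–2206.
- LAST, G. and PENROSE, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.
- LEUNG, G. and BARRON, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory*. **52**, 3396–3410.
- NEMIROVSKI, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Mathematics*. **1738**, 85–277. Springer.
- PARK, C. (2010). Block thresholding wavelet regression using SCAD penalty. *Journal of Statistical Planning and Inference*. **140**, 2755–2770.
- POLTYREV, G. (1994). On coding without restrictions for the AWGN channel. *IEEE Transactions on Information Theory*. **40**, 409–417.
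- STEIN, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics*. **9**, 1135–1151.
- TSYBAKOV, A. B. (2003). Optimal rates of aggregation. *Learning Theory and Kernel Machines*, 303–313. Springer.
- WALD, A. (1950). *Statistical Decision Functions*. Wiley.
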